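# Failure of Subsampling for Strong Semidefinite Relaxations of Max-Cut: A Union of Subspaces Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum cut of a graph of large degree, and the value of its basic semidefinite relaxation, can both be estimated from a random induced subgraph. Barak, Hardt, Holenstein and Steurer asked whether the same holds for stronger semidefinite relaxations. We show that it does not. On a graph built from a union of subspaces, eight levels of the Lasserre hierarchy return the true optimum $16/21$, yet on a small constant fraction of its vertices a linear number of levels return nearly $17/21$ or more. For unique games, sampling can raise the value from $s$ to almost $\sqrt s$. Conversely, at large levels and degrees the value cannot rise above $s^{1/3}$, nor above $\sqrt s$ when only one side of a bipartite game is sampled.

## 1 Introduction

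### 1.1 Motivation

Vertex sampling is a basic way to shrink an optimization problem. It is also a source of random instances: a random geometric graph is a sample of a continuous one. If sampling preserves the value of a relaxation, then a bound proved once for the underlying graph can be certified efficiently on its samples.

Barak et al. (2011) showed that sampling preserves the basic semidefinite relaxation. For stronger relaxations of unique games, a class that includes Max-Cut, they proved less: a value of $1-\gamma$ becomes at most $1-\gamma/9+\varepsilon$. They singled out the following as their most interesting open question, and suspected that the answer is no.

- Does sampling preserve, to arbitrary accuracy, the value of strong semidefinite relaxations of Max-Cut and other unique games?

We prove that the answer is no. One family of Max-Cut instances defeats every relaxation between the triangle inequalities and a linear number of Lasserre levels (Theorem 1). From level eight on, the failure occurs at every fixed sampling rate below one, however large the degree. We also bound how large the failure can be (Theorems 3 and 4).

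The approach has parallels with the analysis of subspace clustering by Li and Gu (2019). They threshold inner products of points on a union of subspaces, and show that spectral information survives even when each subspace receives fewer points than its dimension. They handle the dependent edges by splitting the vertices at random and conditioning, which leaves a sum of independent matrices. We use a similar device to transfer quadratic statistics from a sample to the whole graph, and follow them in applying matrix concentration for the logarithmic bound in Theorem 4. Our counterexample lies in their undersampled regime. A strong relaxation exploits relations among the points of one subspace, and these relations disappear when only one of the points is sampled.

### 1.2 Related Works and Challenges

#### 1.2.1 Subsampling of the Optimum

For dense instances, preservation of the optimum goes back to Goldreich et al. (1998), Alon et al. (2003) and Rudelson and Vershynin (2007). The last of these already uses decoupling and symmetrization. Feige and Schechtman (2002) and Barak et al. (2011) treat sparser graphs. The optimal sample size for dense Max-Cut was found recently (Bei and Wu, 2026; Bender and Krauthgamer, 2026). Bei and Wu also show that the cut fraction is preserved whenever the sampled average degree tends to infinity. These results on the optimum concern actual labelings, and do not control a relaxation whose constraints couple several vertices.

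#### 1.2.2 Subsampling of Relaxations

Barak et al. (2011) give counterexamples for semidefinite hierarchies on non-unique constraints, and for linear programming hierarchies on unique games. Their gaps drive the sampled value to $1-o(1)$. Their positive theorem excludes this for semidefinite hierarchies on unique games, and we know of no earlier answer in that case.

Our pseudo-solutions use the construction of Grigoriev (2001) and Schoenebeck (2008), extended to linear codes by Tulsiani (2009). Star gadgets and the ratio $16/17$ are familiar from hardness reductions (Trevisan et al., 2000; Håstad, 2001; O'Donnell and Wright, 2012), and we do not claim a new integrality ratio for Max-Cut. The task here is to make a gap instance arise as a typical sample of an instance with no gap.

## 2 Preliminaries and Problem Formulation

A *unique game* $G$ consists of a simple graph $(V,E)$ with $|V|=n$, an alphabet $\Sigma$ of size $R\ge2$, and bijections $\pi_{uv}=\pi_{vu}^{-1}$ of $\Sigma$. A labeling $x$ satisfies the edge $uv$ if $x_u=\pi_{uv}(x_v)$. Max-Cut is the case $\Sigma=\{\pm1\}$, $\pi_{uv}(a)=-a$. The game is *$\Delta$-dense* if all degrees $d_u$ lie in $[\Delta,2\Delta]$.

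Let $\mathcal J_k$ be the span of the functions on $\Sigma^V$ that depend on at most $k$ coordinates. A *pseudo-expectation of level $k$* is a linear functional $\tilde{\mathbb E}$ on $\mathcal J_{2k}$ with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ for all $f\in\mathcal J_k$. The Lasserre value $\mathrm{Las}_k(G)$ is the largest pseudo-expected fraction of satisfied edges, taken to be zero if there are no edges. It is nonincreasing in $k$. We use three immediate facts.

- On any $k$ coordinates, $\tilde{\mathbb E}$ is an actual probability distribution.
- The Cauchy–Schwarz inequality holds on $\mathcal J_k$.
- If each new variable is a function of at most $M$ old ones, substitution gives a pseudo-expectation of level $\lfloor k/M\rfloor$. So does a mixture of such substitutions.

For Max-Cut, $\mathrm{Tri}(G)$ is the maximum, over unit vectors $y_u$, of the edge average of $(1-\langle y_u,y_v\rangle)/2$, subject to the triangle inequalities. These say that
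$$\langle y_u,y_v\rangle+\langle y_v,y_w\rangle+\langle y_u,y_w\rangle\ge-1,$$
and that the same holds after negating any of the three vectors. Thus $\mathrm{Las}_3\le\mathrm{Tri}$.

Let $S$ contain each vertex independently with probability $p$, and let $G[S]$ be the induced game. A relaxation $\Pi$ admits *strong subsampling* if, for each alphabet and each $\varepsilon>0$, we have $|\mathbb E\,\Pi(G[S])-\Pi(G)|\le\varepsilon$ for all $\Delta$-dense $G$ once $p\Delta$ is large enough. Algorithm 1 describes the counterexample.

> **Algorithm 1: Inner-product graph on a union of coordinate subspaces**
>
> **Input:** The family $\mathcal Q$ of 4-element subsets of $[m]$ given by Lemma 6, in which every coordinate occurs $K$ times.
>
> 1. **Axis points.** Take $5K$ copies of each vector $\pm e_i\in\mathbb R^m$.
> 2. **Cube points.** For each $Q\in\mathcal Q$, take the 16 unit vectors $s/2$, $s\in\{\pm1\}^Q$, of the subspace $\mathbb R^Q$.
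> 3. **Edges.** Join two points if at least one is an axis point and their inner product is at most $-1/2$.

This graph has $n=14Km$ vertices. Axis points have degree $13K$ and cube points have degree $20K$, so it is $13K$-dense. It has $25K^2m$ axis–axis edges and $80K^2m$ cube–axis edges, a ratio of $5:16$.

**Notations.** We write $N(u)$ for the neighborhood of $u$, $\operatorname{avg}$ for a uniform average, and $D=p\Delta$. The symbol $\lesssim$ hides an absolute constant. For independent $Z,Z'\sim\mathrm{Bin}(8,p)$, put
$$\psi(p)=\frac{\mathbb E|Z-Z'|}{16p}.$$
The event $Z+Z'=1$ shows that $\psi(p)\ge(1-p)^{15}$.

## 3 Value of Strong Relaxations after Subsampling

The first theorem answers the question of Section 1.1.

**Theorem 1.** There is an absolute constant $c_0>0$ with the following property. Fix $K\ge1$ and $p\in(0,1)$. The Max-Cut instance $G$ of Algorithm 1 satisfies
$$\mathrm{Las}_k(G)=\frac{16}{21}\quad(k\ge8),\qquad \mathrm{Tri}(G)\le\frac{11}{14}.$$
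With probability tending to one as $m\to\infty$,
$$\mathrm{Las}_k(G[S])\ge\frac{16+\psi(p)}{21}-o(1)\qquad\text{for all }k\le c_0n/K^6 .$$

The gap does not depend on $K$, so no lower bound on the sampled degree removes it. For $p\le0.04$ the sampled value exceeds $11/14$. Hence strong subsampling fails for every relaxation lying between $\mathrm{Tri}$ and level $c_0n/K^6$.

For the triangle relaxation, it also fails on the Feige–Schechtman graphs that motivated the question. Let $G_d$ join $x,y\in\mathbb S^{d-1}$ when $\langle x,y\rangle\le-0.47$, and let $\mu_d$ be its edge probability. Define $\mathrm{Tri}(G_d)$ using measurable vector assignments.

**Theorem 2.** Fix $D\ge1$, and let $G'$ be induced by $\lceil D/\mu_d\rceil$ independent uniform points. As $d\to\infty$, we have $\mathrm{Tri}(G_d)\le2/3+o(1)$, while $\mathrm{Tri}(G')\ge0.735-o(1)$ with probability tending to one.

Over larger alphabets, the ratio between the two values is unbounded already at level three. For a bipartite game, *one-sided sampling* keeps one designated side entirely and samples the other at rate $p$.

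**Theorem 3.** Let $R\ge4$ be a power of 4, and fix $0<p\le R^{-R}$. For arbitrarily large $\Delta$ there are bipartite $\Delta$-regular unique games with $n\to\infty$ such that
$$\mathrm{Las}_3(G)\le\frac{4R^{1/4}}{R-1},\qquad \mathrm{Las}_k(G)\le\frac{4\log_2R}{R-1}\quad(k\ge1+\log_2R).$$
For some $c_{R,\Delta}>0$, with probability tending to one,
$$\mathrm{Las}_k(G[S])\ge\frac1{2\sqrt R}\qquad\text{for all }k\le c_{R,\Delta}\,n .$$
The last bound also holds under one-sided sampling.

The final theorem limits all such examples.

**Theorem 4.** Let $G$ be a $\Delta$-dense unique game, let $k\ge3$ and $D\ge1$, and put
$$\eta=C\sqrt{\frac{\min\{R,\log(nR)\}}{D}}$$
for a sufficiently large absolute constant $C$.

(a) If $\bar c=\mathbb E\,\mathrm{Las}_k(G[S])$, then
$$\mathrm{Las}_k(G)\ge\max\{3\bar c-2,\ \bar c^{\,3}-6/k\}-\eta .$$

(b) If $G$ is bipartite and $\bar c$ is the expected value under one-sided sampling, then $\mathrm{Las}_k(G)\ge\bar c^{\,2}-\eta$.

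Part (a) replaces the bound $1-\gamma/9$ of Barak et al. by $1-\gamma/3$. Its cubic term remains informative at small values, where a linear bound says nothing. By Theorem 3, the exponent 2 in part (b) is optimal.

## 4 Numerical Illustration

The table evaluates Theorem 1, with values rounded down. It uses $\psi(1/2)=\binom{16}{8}2^{-16}$ and otherwise the bound $\psi(p)\ge(1-p)^{15}$. No simulation is involved.

| Sampling rate $p$ | $1/2$ | $0.04$ | $0.01$ | $p\to0$ |
|---|---|---|---|---|
| Lower bound on the sampled value | 0.7712 | 0.7877 | 0.8028 | 0.8095 |

Before sampling, the Lasserre value is $16/21\approx0.7619$ and the triangle value is at most $11/14\approx0.7857$.

## 5 Proof of Main Results

### 5.1 Proof of Theorem 1

There are two things to show.

- When all 16 cube points of a subspace are present, a local argument bounds the value (Lemma 1).
- After sampling, a pseudo-solution can favor the surviving points of every subspace at once (Lemma 2).

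**Lemma 1.** $\mathrm{Las}_k(G)=16/21$ for $k\ge8$, and $\mathrm{Tri}(G)\le11/14$.

*Proof.* Choose $Q\in\mathcal Q$ uniformly, and choose one copy of each $\pm e_i$, $i\in Q$, independently and uniformly. Let $y_s$ be the label, or vector, of the cube point $s/2$. Let $h_{i,\sigma}$ be minus the label, or vector, of the chosen copy of $-\sigma e_i$. Put
$$A=-\operatorname{avg}_i\langle h_{i,+},h_{i,-}\rangle,\qquad L=\operatorname{avg}_{s,i}\langle y_s,h_{i,s_i}\rangle .$$
Every coordinate lies in $K$ blocks, so edges of each type are selected uniformly. The objective is therefore the average of $\frac12+\frac{5A+16L}{42}$ over these choices.

*Lasserre bound.* The inequality $y_s\sum_ih_{i,s_i}\le|\sum_ih_{i,s_i}|$ involves five variables. Hence
$$\tilde{\mathbb E}(5A+16L)\le\tilde{\mathbb E}\Big[5A+4\operatorname{avg}_s\Big|\sum_ih_{i,s_i}\Big|\Big].$$
The bracket depends on eight variables, so it suffices to bound it pointwise.

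Suppose $h_{i,+}=h_{i,-}$ for exactly $t$ indices. Then $A=1-t/2$, and the sum consists of $t$ fixed signs and $4-t$ independent uniform signs. For $t=0,\dots,4$, its mean absolute value is at most $\frac32,\frac32,2,3,4$. The bracket is accordingly at most $11,\ 8.5,\ 8,\ 9.5,\ 11$. This gives $\mathrm{Las}_8(G)\le16/21$. The cut separating axis points from cube points attains that value.

*Triangle bound.* Let $s^i$ be $s$ with coordinate $i$ flipped, and put $\omega=\operatorname{avg}_{s,i}\langle y_s,y_{s^i}\rangle$. Adding two triangle inequalities gives
$$\langle y_s,h_{i,s_i}\rangle+\langle y_s,y_{s^i}\rangle+\langle y_{s^i},h_{i,-s_i}\rangle-\langle h_{i,+},h_{i,-}\rangle\le2 .$$
Averaging yields $2L+\omega+A\le2$.

Expand $y_s=\sum_{T\subseteq Q}\hat y_T\prod_{i\in T}s_i$, and let $W_j=\sum_{|T|=j}\|\hat y_T\|^2$. Then $\sum_jW_j=1$ and
$$1+\omega=\sum_{j=0}^4(2-j/2)W_j\ge2W_0+\tfrac32W_1 .$$
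Write $h_{i,\sigma}=b_i+\sigma a_i$. Then $\operatorname{avg}\|a_i\|^2=(1+A)/2$ and $\operatorname{avg}\|b_i\|^2=(1-A)/2$. Since $L=\langle\hat y_\emptyset,\operatorname{avg}b_i\rangle+\operatorname{avg}\langle\hat y_{\{i\}},a_i\rangle$, Cauchy–Schwarz gives
$$L^2\le\Big(\sqrt{\tfrac{W_0(1-A)}2}+\sqrt{\tfrac{W_1(1+A)}8}\Big)^2\le\big(2W_0+\tfrac32W_1\big)\frac{2-A}6 .$$
With $t=2-A\in[1,3]$, these inequalities combine to
$$6L^2+2tL\le t+t^2 .$$
The left side increases for $L\ge0$. At $L=(2+5t)/16$ it exceeds the right side by $3(3t-2)^2/128>0$. Thus $16L\le2+5t$, that is, $5A+16L\le12$. Hence $\mathrm{Tri}(G)\le33/42=11/14$. ∎

**Lemma 2.** Let $m$ be large in terms of $K$, and let $S$ be any vertex set. Divide the cube points of each $Q$ into two classes by the parity $\prod_is_i$. Call the class with more sampled points *favored*, breaking ties by a fixed rule. There is a pseudo-expectation of level at least $c_0n/K^6$ that cuts

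- every axis–axis edge with probability $1$,
- every edge at a favored cube point with probability $3/4$, and
- every other edge with probability $5/8$.

*Proof.* Apply Lemma 7 over $\mathbb F_2$ with the even-weight code of length four, whose dual distance is four. It provides variables $z_i\in\{\pm1\}$ such that each $z_Q$ is uniform on a parity class of our choice. Choose the class so that $\prod_{i\in Q}s_iz_i=-1$ for favored $s$.

Label every copy of $\sigma e_i$ by $\sigma z_i$. Label $s/2$ by $y_s=\operatorname{sgn}\sum_is_iz_i$, with $\operatorname{sgn}0=1$. Each label depends on at most four of the $z_i$. The resulting level is thus at least a constant times $m/K^5=n/(14K^6)$.

All axis–axis edges are cut. An edge from $s/2$ to $-s_ie_i$ is cut exactly when $y_s=s_iz_i$. The law of the four signs $s_iz_i$ is invariant under permutations. For favored $s$ they split three to one, which gives $3/4$. For other $s$ they are all equal with probability $1/4$ and otherwise split evenly, which gives $\frac14+\frac34\cdot\frac12=\frac58$. ∎

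*Proof of Theorem 1.* Lemma 1 gives the bounds on $G$. Let $Y$ be the pseudo-expected number of cut edges of $G[S]$ in Lemma 2. Conditioned on the sampled cube points, the favored classes are fixed, and each cube point has $20Kp$ sampled neighbors on average. There are $Km/4$ blocks, so
$$\mathbb EY=25K^2mp^2+\frac{Km}4\cdot20Kp\Big(\frac{11}{16}\cdot16p+\frac{\mathbb E|Z-Z'|}{16}\Big)=p^2|E|\,\frac{16+\psi(p)}{21}.$$
Adding or removing one vertex changes $Y$ and $|E(G[S])|$ by $O(K)$. By the Efron–Stein inequality, both have variance $O(K^2n)$. Both means are of order $n$ for fixed $K$ and $p$, so their ratio converges in probability to $(16+\psi(p))/21$. ∎

The same bounded differences give the theorem for a uniform subset of size $\lfloor pn\rfloor$, which can be coupled to differ from $S$ in $O(\sqrt n)$ vertices on average.

### 5.2 Proof of Theorem 2

Put $\tau=0.47$. The inner product $t$ of two uniform points has density proportional to $(1-t^2)^{(d-3)/2}$. Hence $\mu_d=(1-\tau^2)^{d/2+o(d)}$, and all but $o(1)$ of the edge measure has $t\ge-1/2$. For such $t$, a random edge with inner product $t$ is distributed as any side of a randomly rotated equilateral triangle. The triangle inequality bounds the average contribution of the three sides by $2/3$. This proves the first claim.

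For three uniform points, the off-diagonal entries of their Gram matrix $\Gamma$ have density $c_d(\det\Gamma)^{(d-4)/2}$, with $c_d=O(d^{3/2})$. Suppose the points violate a triangle inequality. After sign changes, their mean inner product is some $t\in[-1/2,-1/3)$. Average $\Gamma$ over permutations of the three points. Concavity of $\log\det$ gives
$$\det\Gamma\le(1-t)^2(1+2t)\le16/27 .$$
With $n=\lceil D/\mu_d\rceil$, a given point therefore lies in a violating triple with probability at most $n^2(16/27)^{d/2+o(d)}$. This tends to zero because $(1-\tau^2)^2>0.6>16/27$.

Assign each such point a new unit vector orthogonal to all others, and assign every other point its own position. All triangle inequalities now hold. Degrees have bounded second moment, so by Cauchy–Schwarz the expected number of affected edges is $o(n)$. Edges are pairwise independent, so there are $(D/2+o(1))n$ of them with probability tending to one. Every unaffected edge contributes at least $(1+\tau)/2=0.735$. ∎

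### 5.3 Proof of Theorem 3

The parity constraint is replaced by a code whose symbols are pairwise independent but usually contain one value many times. Write $R=q^2$, $\mathbb F=\mathbb F_R$ and $M=R-1$.

**Lemma 3.** There is a linear code $\mathcal C\subseteq\mathbb F^M$ of dual distance at least three such that at least a $(1-1/R)^2$ fraction of its words contain some symbol $q$ times.

*Proof.* Index the coordinates by $j\in\mathbb F\setminus\{0\}$, and take the words
$$v_j=\lambda_0j^{-1}+\lambda_1+\lambda_2j^{q-1},\qquad\lambda\in\mathbb F^3 .$$
The vectors $(j^{-1},1,j^{q-1})$ are pairwise linearly independent, which gives the dual distance. If $\lambda_0\lambda_2\ne0$, choose $\mu$ with $\mu^q=\lambda_2/\lambda_0$. In characteristic two,
$$j\,(v_j+\lambda_1+\lambda_0\mu)=\lambda_0\big(1+\mu j+(\mu j)^q\big).$$
The trace map $x\mapsto x+x^q$ takes the value 1 at exactly $q$ points, all nonzero. So the symbol $\lambda_1+\lambda_0\mu$ occurs $q$ times. ∎

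*Proof of Theorem 3.* Take an $M$-uniform family $\mathcal Q$ from Lemma 6, with $K$ a multiple of $M$. The left vertices are the pairs $(Q,s)$ with $Q\in\mathcal Q$ and $s\in\mathbb F^Q$. The right vertices are $KR^M/M$ copies of each $i\in[m]$. Join $(Q,s)$ to every copy of every $i\in Q$. The edge requires $y=z+s_i$, where $y$ and $z$ are the left and right labels. This game is regular of degree $\Delta=KR^M$.

*Before sampling.* Fix $Q$ and one copy of each $i\in Q$, with label $z_i$. The objective is an average over such choices. For given $s$, let $\theta_a$ be the fraction of $i\in Q$ with $z_i+s_i=a$. The satisfied fraction at $(Q,s)$ is $\theta=\sum_a\mathbf 1[y=a]\theta_a$.

Let $j\ge2$ be a power of two with $k\ge j/2+1$. Since $\theta^i\in\mathcal J_{i+1}$, repeated Cauchy–Schwarz gives $(\tilde{\mathbb E}\theta)^j\le\tilde{\mathbb E}\theta^j$. Moreover,
$$\sum_a\theta_a^j-\theta^j=\sum_a\big(\mathbf 1[y\ne a]\,\theta_a^{j/2}\big)^2$$
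has nonnegative pseudo-expectation. For every $z$,
$$\operatorname{avg}_s\sum_a\theta_a^j=RM^{-j}\,\mathbb E\big[\mathrm{Bin}(M,1/R)^j\big]\le R\,(j/M)^j,$$
because all factorial moments of this binomial are at most one. Jensen's inequality over $s$ now gives $\mathrm{Las}_k(G)\le jR^{1/j}/M$. The two claims follow by taking $j=4$, and then $j\in[\log_2R,\,2\log_2R)$.

*After sampling.* Apply Lemma 7 with the code $\mathcal C$. If $(Q,s)$ is the only sampled left vertex of $Q$, make $z_Q$ uniform on $s+\mathcal C$, and label $(Q,s)$ by a most frequent symbol of $z_Q+s$. Choose the remaining cosets and left labels arbitrarily. Label all copies of $i$ by $z_i$. The resulting level is at least $c_{R,\Delta}n$.

A sampled left vertex is alone in its block with probability at least $1-pR^M\ge1-1/R$. By Lemma 3, the pseudo-expected number of satisfied edges at such vertices has mean at least
$$p^2|E|\Big(1-\frac1R\Big)^3\frac q{R-1}\ge\frac9{16}\cdot\frac{p^2|E|}{\sqrt R}.$$
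This count and the number of sampled edges concentrate as in Section 5.1. If only the left side is sampled, the same proof applies with $p$ in place of $p^2$. ∎

### 5.4 Proof of Theorem 4

We begin with part (a). For each $S$, fix an optimal pseudo-expectation on $G[S]$, with value $c$. We extend it by the decoding of Barak et al. (2011). Each $u\in V$ independently picks a uniform $w\in N(u)\cap S$ and takes the label $\pi_{uw}(x_w)$. If there is no such $w$, it takes a fixed label. This preserves the level.

Let $\theta_{uv}\in[0,1]$ be the pseudo-probability that the new labels satisfy $uv$. Set it to zero if either endpoint has no sampled neighbor. Then
$$\mathrm{Las}_k(G)\ge\operatorname{avg}_{uv\in E}\theta_{uv}.$$
Let $\theta_S$ be the average of $\theta_{uv}$ over the edges of $G[S]$, or zero if there are none. It remains to:

- bound $\theta_S$ from below in terms of $c$ (Lemma 4);
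- compare $\theta_S$ with the average over all edges, although the pseudo-expectation depends on $S$ (Lemma 5).

**Lemma 4.** $\theta_S\ge\max\{3c-2,\ c^3-6/k\}$.

*Proof.* We may assume that $G[S]$ has an edge. Choose a uniform directed edge $(u,v)$ of $G[S]$, and independent uniform neighbors $w$ of $u$ and $w'$ of $v$ in $S$. Then $\theta_S$ is the pseudo-probability that $x_w$ and $x_{w'}$ satisfy the composed constraint along $w,u,v,w'$. Each of the three edges is uniform in $G[S]$. Disagreement obeys the triangle inequality, which involves three variables. Applying it twice gives $1-\theta_S\le3(1-c)$.

Next put $\ell=\lfloor k/2\rfloor$. Along with $(u,v)$, choose $\ell-1$ independent uniform sampled neighbors of $u$, and likewise of $v$. At most $k$ vertices are involved, so their labels have an actual distribution.

Let $H$ indicate that $uv$ is satisfied. Let $F_u$ be the satisfied fraction of the $\ell$ chosen edges at $u$, including $uv$, and define $F_v$ likewise. The $\ell$ edges at $u$ are exchangeable, so $\mathbb E[H/F_u]\le1$, with $0/0=0$. The same holds at $v$. Hölder's inequality gives
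$$c^3=(\mathbb EH)^3\le\mathbb E[HF_uF_v]\ \mathbb E[H/F_u]\ \mathbb E[H/F_v]\le\mathbb E[HF_uF_v].$$
Expand $F_uF_v$ as an average of $\ell^2$ products. Those using an additional edge at both ends contribute at most $\theta_S$ each. The other $2\ell-1$ contribute at most one each. Hence $c^3\le\theta_S+2/\ell\le\theta_S+6/k$. ∎

**Lemma 5.** $\mathbb E\big[\theta_S-\operatorname{avg}_{uv\in E}\theta_{uv}\big]\lesssim\sqrt{\min\{R,\log(nR)\}/D}$.

*Proof.* **Reduction to a quadratic statistic.** Let $\xi_u=\mathbf 1[u\in S]$, and let $P_{uv}$ be the permutation matrix of $\pi_{uv}$. Let $X_w\in\mathbb R^\Sigma$ be the indicator vector of $x_w$ for $w\in S$, and zero otherwise. Put
$$g_u=\frac1{pd_u}\sum_{w\in N(u)}P_{uw}X_w,\qquad h_{uv}=\tilde{\mathbb E}\langle g_u,P_{uv}g_v\rangle,\qquad r_u=\frac{|N(u)\cap S|}{pd_u}.$$
Then $h_{uv}=h_{vu}=r_ur_v\theta_{uv}$.

We have $\mathbb E(r_u-1)^2\le2/D$, also after conditioning on $u,v\in S$. Hence $\mathbb E|h_{uv}-\theta_{uv}|\lesssim D^{-1/2}$, with or without this conditioning. Counting pairs of intersecting edges shows that $|E(G[S])|/(p^2|E|)$ has variance at most $10/(pn)\le10/D$. Up to $O(D^{-1/2})$, the quantity in the lemma therefore equals
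$$\frac1{2p^2|E|}\,\mathbb E\sum_{(u,v)}(\xi_u\xi_v-p^2)h_{uv},\tag{1}$$
where the sum is over directed edges.

**Conditional independence.** Let $\xi'$ be an independent copy of $\xi$. In (1) we may replace $p^2$ inside the sum by $\xi'_u\xi'_v$. Put $s=\xi+\xi'$ and $\delta=\xi-\xi'$. Since
$$\xi_u\xi_v-\xi'_u\xi'_v=\tfrac12(\delta_us_v+s_u\delta_v),$$
the sum becomes $\sum_{(u,v)}\delta_us_vh_{uv}$.

Condition on $s$, and let $J=\{u:s_u>0\}$ and $I=\{u:s_u=1\}$. The only remaining randomness is the split of $I$ between the two samples. Thus the $\delta_u$ are independent uniform signs on $I$, and vanish elsewhere. For $u,w\in J$ define blocks
$$A_{uw}=\frac{\mathbf 1[w\in N(u)]}{pd_u}P_{uw},\qquad B_{uw}=\frac1D\sum_{v\in N(u)\cap J}s_vP_{uv}A_{vw}.$$
These depend only on $s$, and
$$\sum_{(u,v)}\delta_us_vh_{uv}=D\,\tilde{\mathbb E}\sum_{u\in I}\delta_u\langle(AX)_u,(BX)_u\rangle\le D\,\Phi .$$
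Here $\Phi$ is the maximum in Lemma 8. That lemma applies because $\tilde{\mathbb E}XX^\top$ is positive semidefinite, with diagonal blocks of trace at most one. Since $2|E|\ge n\Delta$, expression (1) is at most $\mathbb E\Phi/(pn)$.

**Estimating $\Phi$.** Put $\rho_u=|N(u)\cap J|/D$. In Lemma 8 take
$$a_{uw}=\frac{\mathbf 1[w\in N(u)]}D,\qquad b_{uw}=\frac{2|N(u)\cap N(w)\cap J|}{D^2}.$$
Then
$$\alpha_u=\rho_u,\qquad\beta_u=\frac2D\sum_{v\in N(u)\cap J}\rho_v,\qquad\sum_wa_{uw}^2=\frac{\rho_u}D,\qquad\sum_wb_{uw}^2\le\frac{2\rho_u\beta_u}D .$$

Conditioned on at most two specified vertices belonging to $J$, each $\rho_u$ is dominated by $(2+\mathrm{Bin}(4\Delta,p))/D$. Its moments of any fixed order are therefore bounded. Hölder's inequality gives
$$\beta_u^4\le\frac{16\rho_u^3}{D}\sum_{v\in N(u)\cap J}\rho_v^4,$$
so $\mathbb E[\beta_u^4\mid u\in J]\lesssim1$ as well. By Lemma 8(i) and Cauchy–Schwarz,
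$$\mathbb E\Phi\lesssim\Big(\frac RD\ \mathbb E|J|\ \mathbb E\sum_{u\in J}(\beta_u^2\rho_u+\rho_u^3\beta_u)\Big)^{1/2}\lesssim pn\sqrt{R/D}.$$

For the logarithmic bound we may assume $D\ge\log(nR)$, since it is trivial otherwise. Let $\rho=\max_{u\in V}\rho_u$. Chernoff's inequality and a union bound give $\mathbb E\rho^5\lesssim1$. Row and column sums give $\|A\|\le\rho$ and $\|B\|\le2\rho^2$. Also $\|A_u\|^2\le\rho/D$ and $\|B_u\|^2\le4\rho^3/D$. Lemma 8(ii) yields
$$\mathbb E\Phi\lesssim\sqrt{\log(nR)/D}\ \ \mathbb E\big[|J|\rho^{5/2}\big]\lesssim pn\sqrt{\log(nR)/D}.\qquad∎$$

*Proof of Theorem 4.* Part (a) follows from Lemmas 4 and 5 and the inequality $\mathbb Ec^3\ge\bar c^{\,3}$.

For (b), let $U$ be the side that is sampled, with sample $S\subseteq U$, and let $J$ be the other side. Take an optimal pseudo-expectation on the sampled game, with value $c$. Keep its labels on $J$, and let each $u\in U$ copy a uniform neighbor as before. With $g_u=d_u^{-1}\sum_{w\in N(u)}P_{uw}X_w$ and $f_u=\tilde{\mathbb E}\|g_u\|^2\in[0,1]$, we have
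$$\mathrm{Las}_k(G)\ge\frac{\sum_{u\in U}d_uf_u}{|E|},\qquad c^2\sum_{u\in S}d_u\le\sum_{u\in S}d_uf_u .$$
The second inequality is Cauchy–Schwarz, since the satisfied fraction at $u\in S$ is $\langle X_u,g_u\rangle$.

The ratio $\sum_{u\in S}d_u/(p|E|)$ has mean one and variance at most $4/D$. Introducing $\xi'$ as above gives
$$\mathbb Ec^2-\mathrm{Las}_k(G)\lesssim D^{-1/2}+\frac{\mathbb E\Phi}{pn}.$$
Now $\Phi$ is defined with $I=\{u\in U:\xi_u+\xi_u'=1\}$, and with $A_{uw}=P_{uw}/d_u$ and $B_{uw}=P_{uw}/\Delta$ on edges.

Take $a_{uw}=b_{uw}=\mathbf 1[w\in N(u)]/\Delta$. Each row has sum at most $2$ and sum of squares at most $2/\Delta$. Lemma 8(i) gives $\mathbb E\Phi\lesssim n\sqrt{Rp/\Delta}=pn\sqrt{R/D}$.

Each column has sum at most $p\rho$, where $\rho=\max_w|N(w)\cap I|/D$. Thus $\|A\|^2,\|B\|^2\le2p\rho$. When $D\ge\log(nR)$ we have $\mathbb E\rho\lesssim1$, and Lemma 8(ii) gives $\mathbb E\Phi\lesssim pn\sqrt{\log(nR)/D}$. Since $\mathbb Ec^2\ge\bar c^{\,2}$, part (b) follows. ∎

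## 6 Conclusion

Strong semidefinite relaxations of Max-Cut do not admit strong subsampling. Quadratic statistics pass from a sample to the whole graph, but the local relations used by higher levels can be lost at any fixed sampling rate.

Two quantitative questions remain for ordinary sampling. The largest factor by which the unsatisfied fraction can shrink lies between $5/4$ and $3$. The best exponent in Theorem 4(a) lies between $2$ and $3$. We have determined the exponent only for one-sided sampling.

## Appendix A Auxiliary Lemmas

Lemmas 6 and 7 are versions of the arguments of Grigoriev, Schoenebeck and Tulsiani. We include proofs because we need exact regularity, arbitrary cosets and exact marginals.

**Lemma 6.** For each $M\ge3$ there is $c_M>0$ with the following property. For every $K\ge1$ and every multiple $m$ of $M$, there is a family $\mathcal Q$ of $M$-element blocks covering each point of $[m]$ exactly $K$ times, such that any $t\le t_0:=c_Mm/K^5$ blocks cover at least $(M-6/5)t$ points.

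*Proof.* Take $K$ independent uniform partitions of $[m]$ into blocks of size $M$. Expose the points of $t\le m/(2M)$ specified blocks one at a time. Each repeats an earlier point with conditional probability at most $2Mt/m$. The probability that some $t$ blocks have more than $6t/5$ repeats is at most
$$\binom{Km/M}t2^{Mt}\Big(\frac{2Mt}m\Big)^{6t/5}\le\Big[eK2^{M+1}\Big(\frac{2Mt}m\Big)^{1/5}\Big]^t .$$
For small $c_M$ and $t\le t_0$, this is at most $3^{-t}$. The sum over $t\ge1$ is less than one. ∎

**Lemma 7.** Let $\mathcal Q$ be as in Lemma 6, with $r=\lfloor t_0/8\rfloor\ge M$. Let $\mathbb F$ be a finite field of characteristic two. For each block $Q$, choose any $b_Q\in\mathbb F^Q$ and any linear code $\mathcal C_Q\subseteq\mathbb F^Q$ whose nonzero dual words have weight at least three. Then there is a level-$r$ pseudo-expectation on $\mathbb F^m$ under which every $z_Q$ is uniform on $b_Q+\mathcal C_Q$.

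*Proof.* Among $t\le t_0$ blocks, at least $2(M-6/5)t-Mt$ points are covered exactly once. So at most $12t/5$ point–block incidences involve a shared point.

A *derivation* is a family $\lambda=(\lambda_Q)$ with $\lambda_Q\in\mathcal C_Q^\perp$ and at most $t_0$ nonzero members. Its size is the number of these members, and it derives $a=\sum_Q\lambda_Q\in\mathbb F^m$. Unshared points cannot cancel. For a derivation of size $t$, the weight of $a$ therefore satisfies
$$|a|\ge3t-12t/5=3t/5.\tag{2}$$
In particular, every derivation of a vector of weight at most $2r$ has size at most $4r$. The sum of two such derivations is again a derivation. By (2), such a vector has at most one derivation.

Let $\chi_a(z)=(-1)^{\operatorname{Tr}(a\cdot z)}$, with the trace taken to $\mathbb F_2$. The characters with $|a|\le j$ form a basis of $\mathcal J_j$. For $|a|\le2r$, set
$$\tilde{\mathbb E}\chi_a=(-1)^{\operatorname{Tr}\sum_Q\lambda_Q\cdot b_Q}$$
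if $\lambda$ derives $a$, and set $\tilde{\mathbb E}\chi_a=0$ if $a$ has no derivation.

On vectors of weight at most $r$, derivability of $a+a'$ is an equivalence relation, because derivations add. Within a class with representative $a_0$,
$$\tilde{\mathbb E}\chi_{a+a'}=\tilde{\mathbb E}\chi_{a+a_0}\cdot\tilde{\mathbb E}\chi_{a'+a_0}.$$
The moment matrix is thus a direct sum of positive semidefinite blocks of rank one.

For the marginals, it suffices to show that a derivable $a$ supported in $Q$ lies in $\mathcal C_Q^\perp$. Suppose its derivation uses $t\ge1$ other blocks, and put $a'=\sum_{Q'\ne Q}\lambda_{Q'}$. This vector is supported in $Q$. Its weight is at least two, by the dual distance if $t=1$ and by (2) otherwise.

Consider these $t$ blocks together with $Q$, noting that $t+1\le4r+1\le t_0$. Every point in the support of some $\lambda_{Q'}$ with $Q'\ne Q$ is shared, and so is every point in the support of $a'$. This gives at least $3t+2>12(t+1)/5$ shared incidences, a contradiction. Hence the Fourier coefficients on $Q$ are those of the uniform distribution on $b_Q+\mathcal C_Q$. ∎

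The last lemma uses three standard results.

- **Grothendieck's inequality** (Vershynin, 2018). For a real matrix $N$ and unit vectors $v_i,w_j$, the sum $\sum N_{ij}\langle v_i,w_j\rangle$ is at most twice the maximum of $\sum N_{ij}s_it_j$ over signs.
- **The Sudakov–Fernique inequality** (Vershynin, 2018). If one centered Gaussian process has increment variances no larger than another's, then its expected supremum is no larger.
- **Matrix Rademacher series** (Tropp, 2015, Theorem 4.1.1). For fixed $d\times d$ matrices $N_u$ and independent uniform signs, $\mathbb E\|\sum\varepsilon_uN_u\|\le\sqrt{2v\log(2d)}$, where $v=\max\{\|\sum N_uN_u^\top\|,\|\sum N_u^\top N_u\|\}$.

**Lemma 8.** Let $A,B$ consist of $R\times R$ blocks indexed by $I\times J$, with $\|A_{uw}\|\le a_{uw}$ and $\|B_{uw}\|\le b_{uw}$. Let $A_u,B_u$ be their block rows, and put $\alpha_u=\sum_wa_{uw}$ and $\beta_u=\sum_wb_{uw}$. For independent uniform signs $\varepsilon_u$, let
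$$\Phi=\max_\Gamma\Big\langle\Gamma,\sum_{u\in I}\varepsilon_uA_u^\top B_u\Big\rangle,$$
where $\Gamma$ ranges over positive semidefinite matrices whose diagonal blocks have trace at most one. Then

(i) $\displaystyle\mathbb E\Phi\lesssim\Big(R|J|\sum_{u,w}(\beta_u^2a_{uw}^2+\alpha_u^2b_{uw}^2)\Big)^{1/2}$;

(ii) $\displaystyle\mathbb E\Phi\lesssim|J|\sqrt{\log(2R|J|)}\,\big(\|A\|\max_u\|B_u\|+\|B\|\max_u\|A_u\|\big)$.

*Proof.* Write $\Gamma$ as a Gram matrix, and absorb the lengths of its vectors into the coefficients. Grothendieck's inequality gives
$$\Phi\le2\max_{X,Y}\sum_u\varepsilon_u\langle A_uX,B_uY\rangle,$$
where all blocks $X_w,Y_w$ lie in the unit ball of $\mathbb R^R$. By Jensen's inequality, replacing the signs by standard Gaussians costs at most a factor $\sqrt{\pi/2}$ in expectation. Furthermore,
$$\big(\langle A_uX,B_uY\rangle-\langle A_uX',B_uY'\rangle\big)^2\le2\beta_u^2\|A_u(X-X')\|^2+2\alpha_u^2\|B_u(Y-Y')\|^2 .$$
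Let $\gamma_u,\gamma'_u$ be independent standard Gaussian vectors in $\mathbb R^R$. The Sudakov–Fernique inequality yields
$$\mathbb E\Phi\lesssim\sum_w\mathbb E\Big\|\sum_u\beta_uA_{uw}^\top\gamma_u\Big\|+\sum_w\mathbb E\Big\|\sum_u\alpha_uB_{uw}^\top\gamma'_u\Big\| .$$
The squared norms have means at most $R\sum_u\beta_u^2a_{uw}^2$ and $R\sum_u\alpha_u^2b_{uw}^2$. Cauchy–Schwarz over $w$ proves (i).

For (ii), $\operatorname{tr}\Gamma\le|J|$ gives $\Phi\le|J|\,\|\sum_u\varepsilon_uA_u^\top B_u\|$. Apply the matrix series bound, using
$$\sum_uA_u^\top B_uB_u^\top A_u\preceq\max_u\|B_u\|^2\,A^\top A$$
and the same inequality with $A$ and $B$ exchanged. ∎

## References

N. Alon, W. Fernandez de la Vega, R. Kannan and M. Karpinski (2003). Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.* 67.

B. Barak, M. Hardt, T. Holenstein and D. Steurer (2011). Subsampling mathematical relaxations and average-case complexity. *SODA*. arXiv:0911.5526.

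X. Bei and W. Wu (2026). The optimizer's windfall: bounding hindsight gain under random restrictions. arXiv:2611.03468.

I. Bender and R. Krauthgamer (2026). Optimal sample complexity for Max-Cut. arXiv:2611.03205.

U. Feige and G. Schechtman (2002). On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Struct. Algorithms* 20.

O. Goldreich, S. Goldwasser and D. Ron (1998). Property testing and its connection to learning and approximation. *J. ACM* 45.

D. Grigoriev (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.* 259.

J. Håstad (2001). Some optimal inapproximability results. *J. ACM* 48.

G. Li and Y. Gu (2019). Theory of spectral method for union of subspaces-based random geometry graph. arXiv:1907.10906.

R. O'Donnell and J. Wright (2012). A new point of NP-hardness for unique games. *STOC*.

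M. Rudelson and R. Vershynin (2007). Sampling from large matrices: an approach through geometric functional analysis. *J. ACM* 54.

G. Schoenebeck (2008). Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*.

L. Trevisan, G. Sorkin, M. Sudan and D. Williamson (2000). Gadgets, approximation, and linear programming. *SIAM J. Comput.* 29.

J. Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.

M. Tulsiani (2009). CSP gaps and reductions in the Lasserre hierarchy. *STOC*.

R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
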